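# Convergence of Maximin Relative Improvement: A Proof by Comparison at One Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Banerjee and Sun (2026) train one predictor for several groups by maximizing the smallest relative improvement, and their main convergence theorem bounds the loss from doing so on a sample. Their proof approximates the empirical ratios uniformly over the function class. We prove the theorem without approximating any ratio. Once the denominator is cleared at the empirical optimal value, the result follows from one linear identity and the triangle inequality. When the baseline belongs to the class, the argument gives the constant 4, which cannot be improved. It also covers baselines outside the class.

## 1 Introduction

A predictor shared by several groups is chosen from data but judged on the underlying populations. If it is the fairest predictor on the sample, how close to the fairest is it on the populations?

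Han et al. (2026) study this question for *relative improvement*,

$$
\rho_g(f)=\frac{R_g(f_0)-R_g(f)}{R_g(f_0)-R_g^*},
$$

where $R_g$ is the risk of group $g$, $R_g^*$ is its optimal value over a class $\mathcal F$, and $f_0$ is a baseline. Their main convergence result (Theorem 5.4 there) says the following. If risks are estimated to within $\varepsilon$ and all denominators are at least $\Delta>4\varepsilon$, then the empirical maximizer of $\min_g\rho_g$ is optimal up to $C\varepsilon/\Delta$.

Their proof has four stages. It introduces an intermediate ratio, whose denominator is the empirical improvement of the population group optimum. It bounds a difference of quotients uniformly over $\mathcal F$. It compares the intermediate denominator multiplicatively with the one the estimator uses. Finally, it joins these estimates in a chain of six inequalities.

Uniform approximation is more than the theorem needs, and it can fail. To illustrate, suppose a denominator equals $1$ and a predictor has excess risk $K$. Overestimating the baseline risk by $\varepsilon$ changes that predictor's relative improvement by $K\varepsilon/(1+\varepsilon)$, and nothing bounds $K$.

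We ask only on which side of a level $t$ each ratio lies. This is a linear question:

$$
\rho_g(f)\ge t
\quad\Longleftrightarrow\quad
R_g(f)\le(1-t)R_g(f_0)+tR_g^*.
$$

For $t\in[0,1]$ the threshold on the right is an average of two risks, so each side of that inequality is estimated to within $\varepsilon$. We take $t$ to be the *empirical* optimal value. On the sample, the estimator is at or above $t$ in every group, and each competitor is at or below $t$ in some group. Both statements carry over to the populations with error $2\varepsilon/\Delta$, which proves the theorem.

This note contributes the following.

1. **A short proof of the convergence theorem.** We prove Theorem 4.3 directly from the definitions, with explicit constants. The proof uses no auxiliary lemma, intermediate ratio, or difference of quotients.
2. **Sharpness.** Two examples show that the constant $4$ is optimal and that our treatment of baselines outside $\mathcal F$ is necessary (Proposition 4.4).
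3. **A direct proof of the two-group equivalence.** As a complement, we identify the maximin predictor with the Kalai–Smorodinsky solution by one convex combination (Theorem 3.1).

The proof of Theorem 4.3 is contained in Appendix A.2 and does not depend on items 2 and 3.

## 2 Problem Formulation

Let $\mathcal G=\{1,\dots,m\}$ index distributions $P_g$ on $\mathcal X\times\mathcal Y$. Fix a loss $\ell$, a nonempty class $\mathcal F$, and a baseline $f_0$ that may or may not lie in $\mathcal F$. Write

$$
R_g(f)=\mathbf E_{P_g}[\ell(Y,f(X))],\qquad
R_g^*=\inf_{f\in\mathcal F}R_g(f),\qquad
D_g=R_g(f_0)-R_g^*.
$$

These quantities are taken to be finite, with $D_g>0$. The relative improvement and its maximin value are

$$
\rho_g(f)=\frac{R_g(f_0)-R_g(f)}{D_g},\qquad
\rho^*=\sup_{f\in\mathcal F}\min_{g\in\mathcal G}\rho_g(f).
$$

On $\mathcal F$ we have $\rho_g\le1$, but there is no a priori lower bound. When they exist, $f_g^*$ denotes a minimizer of $R_g$ over $\mathcal F$, and $f_{\mathrm{RI}}$ denotes a maximin predictor, so that $\rho^*=\min_g\rho_g(f_{\mathrm{RI}})$.

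### 2.1 Related Work

**Relative Improvement and Bargaining.** The learning criterion, its estimator and the convergence theorem are due to Han et al. (2026). We know of no proof of that theorem other than theirs. The underlying bargaining solution is that of Kalai and Smorodinsky (1975). In multi-objective optimization, Gaudrie et al. (2018) study how a related central point of the Pareto front responds to errors in the ideal and nadir points.

**Minimax Regret.** Agarwal and Zhang (2022) and Mo et al. (2024) derive guarantees for empirical worst-case regret from concentration bounds. The former also treat a rescaled regret. Since $1-\rho_g$ is regret divided by $D_g$, the additional difficulty here is that $D_g$ must be estimated.

**Fractional Programming.** Replacing a ratio $N/D$ by $N-tD$ is a classical device (Dinkelbach, 1967), extended to the worst of several ratios by Crouzeix et al. (1985). Learning theory uses it for the $F$-measure and other ratio metrics (Puthiya Parambath et al., 2014; Narasimhan et al., 2015; Kotłowski and Dembczyński, 2017). We borrow this device. Our contribution is its application to the present theorem at the single level given by the empirical optimum, where only the sign of the estimated denominator matters.

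## 3 Bargaining Problem Perspective

For two groups, the Kalai–Smorodinsky solution is the Pareto optimal point at which the two relative improvements agree. The next statement explains why $\rho^*$ is the quantity to estimate.

**Theorem 3.1 (Two-group equivalence; cf. Han et al., 2026, Theorem B.1).** *Let $m=2$. Suppose that $\mathcal F$, or a set parametrizing it, is convex, that $R_1$ and $R_2$ are convex on it, and that $f_1^*,f_2^*,f_{\mathrm{RI}}$ exist. Then every maximin predictor has relative improvements $(\rho^*,\rho^*)$. This point is Pareto optimal, and it is the only Pareto optimal point with $\rho_1=\rho_2$.*

Convexity holds under Assumption 3.2 or 3.3 of Han et al. (2026). Under those assumptions the risks are also sequentially continuous, by dominated convergence. The optimizers therefore exist on any sequentially compact domain, which includes all the examples in that paper.

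Their proof convexifies the risk set, writes its frontier as a graph, and applies Berge's maximum theorem and the intermediate value theorem. Appendix A.1 replaces these steps by a mixing argument of a kind standard in bargaining theory.

## 4 Empirical Estimator

In this section $m$ is arbitrary, and no convexity or compactness is assumed. Let $\hat R_g$ be the average loss on $n_g$ observations from $P_g$, and put

$$
\hat R_g^*=\inf_{f\in\mathcal F}\hat R_g(f),\qquad
\hat D_g=\hat R_g(f_0)-\hat R_g^*,\qquad
\hat\rho_g(f)=\frac{\hat R_g(f_0)-\hat R_g(f)}{\hat D_g}.
$$

The estimator is any $\hat f_{\mathrm{RI}}\in\arg\max_{f\in\mathcal F}\min_g\hat\rho_g(f)$.

**Assumption 4.1 (Uniform concentration).** For each $g$ there is a nondecreasing function $r_{n_g}$ such that, for every $s>0$, with probability at least $1-2e^{-s}$,

$$
\sup_{f\in\mathcal F\cup\{f_0\}}\big|\hat R_g(f)-R_g(f)\big|\le r_{n_g}(s).
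$$

**Assumption 4.2 (Positive gap).** $\Delta:=\min_g D_g>0$.

When $f_0\in\mathcal F$, these are exactly Assumptions 5.1 and 5.3 of Han et al. (2026). That paper writes the supremum over $\mathcal F$, but its proof applies the bound to $f_0$ as well. We make this explicit because the theorem is false otherwise (Proposition 4.4(3)).

**Theorem 4.3 (Convergence rate; Han et al., 2026, Theorem 5.4, with explicit constants).** *Let Assumptions 4.1 and 4.2 hold, let $\delta\in(0,1)$, and suppose that*

$$
\varepsilon:=\max_{g\in\mathcal G}r_{n_g}\big(\log(2m/\delta)\big)<\Delta/4 .
$$

*Then, with probability at least $1-\delta$, every empirical maximin predictor satisfies*

$$
\min_{g\in\mathcal G}\rho_g(\hat f_{\mathrm{RI}})\ \ge\ \rho^*-\frac{C\varepsilon}{\Delta}. \tag{1}
$$

*One may take $C=4$ if $f_0\in\mathcal F$, and $C=8\max\{1,1-\rho^*\}$ for an arbitrary baseline.*

The original statement leaves $C$ unspecified. Our constants do not depend on the sample sizes or on $\delta$, and the second equals $8$ whenever some predictor in $\mathcal F$ does at least as well as the baseline in every group. If $r_n(s)=O(\sqrt{(1+s)/n})$, then (1) gives the rate $O(1/\sqrt{\min_g n_g})$.

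The next result shows how little room for improvement remains under these assumptions.

**Proposition 4.4 (Sharpness).** *Already for $m=2$:*

1. *For $f_0\in\mathcal F$, Theorem 4.3 fails with any constant $C<4$.*
2. *For every $K\ge1$ and every $C<K$, there is a problem with $f_0\notin\mathcal F$ and $1-\rho^*=K$ in which the theorem fails with constant $C$. In particular, no absolute constant covers all baselines.*
3. *If $f_0\notin\mathcal F$ and concentration is assumed only on $\mathcal F$, there is a problem in which the theorem fails for every $C$.*

## 5 Discussion

The quality of a maximin predictor depends on which side of the optimal level the ratios lie, and not on their values far from that level. Working at the empirical level has two further benefits. Both directions of the comparison come from the same inequality, and we divide only by the population gaps $D_g$.

The proof also shows that the empirical optimal value $t$ estimates $\rho^*$. When $f_0\in\mathcal F$, inequality (4) below gives $|t-\rho^*|\le2\varepsilon/\Delta$.

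Like the original theorem, ours takes uniform concentration as a hypothesis. Proposition 4.4 concerns what follows from that hypothesis alone, and does not rule out better bounds in particular models.

## A Proof of Theoretical Results

### A.1 Bargaining Problem Perspective

*Proof of Theorem 3.1.* Let $f\in\mathcal F$ satisfy $\rho_1(f)\ge\rho^*$ and $\rho_2(f)\ge\rho^*$. We claim that both are equalities. If not, say $\rho_1(f)>\rho^*$, which forces $\rho^*<1$. Put $h=(1-\lambda)f+\lambda f_2^*$, mixing parameters in the parametric case. Each $\rho_g$ is concave, so for small $\lambda>0$,

$$
\rho_1(h)\ge(1-\lambda)\rho_1(f)+\lambda\rho_1(f_2^*)>\rho^*,\qquad
\rho_2(h)\ge(1-\lambda)\rho^*+\lambda>\rho^*.
$$

This contradicts the definition of $\rho^*$.

By the claim, every maximin predictor has relative improvements $(\rho^*,\rho^*)$, and no feasible point dominates this one. Any other feasible point $(s,s)$ has $s<\rho^*$ and is dominated. ∎

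### A.2 Empirical Estimator

*Proof of Theorem 4.3.* By a union bound, with probability at least $1-\delta$ we have $|\hat R_g-R_g|\le\varepsilon$ on $\mathcal F\cup\{f_0\}$ for all $g$. Work on this event. Taking infima gives $|\hat R_g^*-R_g^*|\le\varepsilon$, so $\hat D_g\ge\Delta-2\varepsilon>0$.

Let $t=\min_g\hat\rho_g(\hat f_{\mathrm{RI}})\le1$ and $\kappa=\max\{1,1-t\}$. For $f\in\mathcal F$, the identity

$$
D_g\big(\rho_g(f)-t\big)=(1-t)R_g(f_0)+tR_g^*-R_g(f) \tag{2}
$$

also holds for the empirical quantities, with the same $t$. The absolute values of the three coefficients on the right sum to $2\kappa$. Hence

$$
\Big|D_g\big(\rho_g(f)-t\big)-\hat D_g\big(\hat\rho_g(f)-t\big)\Big|\le2\kappa\varepsilon. \tag{3}
$$

Since $t$ is the empirical maximin value, $\hat\rho_g(\hat f_{\mathrm{RI}})\ge t$ for every $g$, and each $f\in\mathcal F$ has $\hat\rho_g(f)\le t$ for some $g$. Using these signs in (3) and dividing by $D_g\ge\Delta$ gives

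$$
\min_g\rho_g(\hat f_{\mathrm{RI}})\ge t-\frac{2\kappa\varepsilon}{\Delta},
\qquad
\rho^*\le t+\frac{2\kappa\varepsilon}{\Delta}. \tag{4}
$$

Subtracting yields (1) with $4\kappa$ in place of $C$.

If $f_0\in\mathcal F$, then $t\ge\min_g\hat\rho_g(f_0)=0$, so $\kappa=1$. For an arbitrary baseline, either $\kappa=1$ or $\kappa=1-t$. In the latter case, the second inequality in (4) and $\varepsilon<\Delta/4$ give $1-\rho^*\ge\kappa-\kappa/2$, so $\kappa\le2(1-\rho^*)$. ∎

## B Sharpness and the Role of the Baseline Predictor

*Proof of Proposition 4.4.* Fix $0<\eta<\varepsilon<1/4$ and any sample sizes $n_1,n_2$. In group $g\in\{1,2\}$, let $Y=0$ and $X=(g,\sigma)$, where $\sigma$ is a uniform random sign. Take independent observations and the absolute loss.

Given numbers $u_g\ge1$ and $|e_g|\le\varepsilon$, the predictor $f(g,\sigma)=u_g+\sigma e_g$ has $R_g(f)=u_g$, and $|\hat R_g(f)-R_g(f)|\le\varepsilon$ always. Thus Assumption 4.1 holds for such predictors with $r_{n_g}\equiv\varepsilon$. On the event $E$ that all observed signs are positive, $\hat R_g(f)=u_g+e_g$. Choose $\delta<\Pr(E)=2^{-n_1-n_2}$. It then suffices to violate (1) on $E$. Both examples below have $R_g^*=1$ and $D_g=\Delta=1$.

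**(1) The constant 4.** Let $\mathcal F=\{f_0,a,b\}$ be as follows.

| Predictor | $(u_1,u_2)$ | $(e_1,e_2)$ | $(\rho_1,\rho_2)$ | $(\hat\rho_1,\hat\rho_2)$ on $E$ |
|---|---|---|---|---|
| $f_0$ | $(2,\ 2)$ | $(\varepsilon,-\varepsilon)$ | $(0,\ 0)$ | $(0,\ 0)$ |
| $a$ | $(1,\ \tfrac32-2\eta)$ | $(\varepsilon,\varepsilon)$ | $(1,\ \tfrac12+2\eta)$ | $(1,\ \tfrac12-2(\varepsilon-\eta))$ |
| $b$ | $(\tfrac32+2\eta,\ 1)$ | $(-\varepsilon,-\varepsilon)$ | $(\tfrac12-2\eta,\ 1)$ | $(\tfrac12+2(\varepsilon-\eta),\ 1)$ |

The last column uses $\hat R_1^*=1+\varepsilon$, $\hat R_2^*=1-\varepsilon$ and $\hat D_1=\hat D_2=1$. On $E$ the unique empirical maximizer is $b$, which falls short of $\rho^*=\frac12+2\eta$ by $4\eta$. For any $C<4$, this exceeds $C\varepsilon$ once $\eta$ is close enough to $\varepsilon$.

**(2) The factor $1-\rho^*$.** Let $\mathcal F=\{a,b\}$, with the baseline outside the class.

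| Predictor | $(u_1,u_2)$ | $(e_1,e_2)$ | $(\rho_1,\rho_2)$ | $(\hat\rho_1,\hat\rho_2)$ on $E$ |
|---|---|---|---|---|
| $f_0$ | $(2,\ 2)$ | $(\varepsilon,0)$ | $(0,\ 0)$ | $(0,\ 0)$ |
| $a$ | $(1,\ 1+K)$ | $(0,0)$ | $(1,\ 1-K)$ | $(1,\ 1-K)$ |
| $b$ | $(1+K(1+\eta),\ 1)$ | $(0,0)$ | $(1-K(1+\eta),\ 1)$ | $(1-K\frac{1+\eta}{1+\varepsilon},\ 1)$ |

Here $\rho^*=1-K$. On $E$ the unique empirical maximizer over $\mathcal F$ is $b$, which falls short by $K\eta$. For any $C<K$, this exceeds $C\varepsilon$ once $\eta$ is close enough to $\varepsilon$.

**(3) Concentration at the baseline.** In the second example, $\hat R_g=R_g$ on $\mathcal F$. Concentration on $\mathcal F$ alone therefore holds with $r_{n_g}\equiv0$, and (1) would assert a shortfall of zero for every $C$. On $E$ the shortfall is $K\eta>0$. ∎

**Remark B.1 (Uniform approximation of the ratios).** The proof of Han et al. (2026) passes through the bound $\sup_{f\in\mathcal F}|\hat\rho_g(f)-\rho_g(f)|\le6\varepsilon/\Delta$. Its derivation uses $\rho_g(f)\le1$ where a bound on $|\rho_g(f)|$ is needed. If $f_0$ is added to the class in the second example, then on $E$ we still have

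$$
\hat\rho_1(b)-\rho_1(b)=\frac{K(1+\eta)\,\varepsilon}{1+\varepsilon},
$$

which exceeds $6\varepsilon$ for large $K$. So that intermediate bound can fail even when $f_0\in\mathcal F$, although their theorem holds in this case with $C=4$.
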